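# Sharp Contraction Rates in Panel Models with Breaks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the posterior concentrates in panel regressions whose slopes and variances break, when the errors have finitely many moments and polynomial mixing rates. For a fixed number of breaks $K$, Smith, Timmermann and Zhu (2018) state the squared-error rate $\log(nT)/(nT)$. Under weaker mixing and regular priors, we obtain $(K+1)/(nT)$ when regimes are long or breaks are large, and $\log\log T/(nT)$ for one arbitrary break. With two or more arbitrary breaks, we show that the logarithmic rate is in general unattainable, and we find the minimax rate up to constants for all $n$, $T$ and $K$. The Gaussian posterior attains it when the cross-section is large enough. A median-based quasi-posterior attains it for every $n$.

*Keywords:* Structural breaks, Panel data, Posterior contraction, Minimax rate, Strong mixing

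*JEL classifications:* C11, C13, C23

## 1. Introduction

Panel regressions with common breaks are a standard way to handle parameter instability in economics and finance (Bai 2010; Baltagi et al. 2016). Bayesian versions usually rely on a Gaussian likelihood, although economic data are often fat-tailed and serially dependent. Smith, Timmermann and Zhu (2018), henceforth STZ, study this misspecified posterior for $n$ units, $T$ periods and a fixed number $K$ of breaks. Their Theorem 1 bounds the average squared error of the slope and volatility paths by a multiple of $\log(nT)/(nT)$, whatever the regime lengths and break sizes.

This paper replaces that bound by sharp ones and lets $K$ grow arbitrarily. Suppose the scores have $p$ moments and the mixing coefficients decay like $j^{-a}$. Define

$$U=\frac{T}{K+1},\qquad m=U^{1/(a+1)},\qquad H=m^{a/p}.\tag{1}$$

The table gives our squared-error rates, multiplied by $nT$. The first four rows concern the Gaussian posterior under regular priors.

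| Setting | $nT\times$ rate | Theorem |
|---|---|---|
| All regimes at least of order $U$, any break sizes | $K+1$ | 1 |
| $K$ large breaks, prior allows all dates | $K+1$ | 2 |
| One arbitrary break | $\log\log T$ | 1 |
| $K\ge2$ arbitrary breaks | $(K+1)\,mH\min\{H,\sqrt n\}$ | 1, 3 |
| $K\ge2$ arbitrary breaks, minimax rate | $(K+1)\,m\min\{H^2,n\}$ | 3, 4 |

For fixed $K$, the first three rows improve on $\log(nT)$. The last row corrects it: as a uniform finite-sample statement, Theorem 1 of STZ fails for $K\ge2$ unless $n$ is exponentially large in a power of $T$. Their assumptions permit rare common shocks that last $m$ periods and have standardized height $H$. No procedure can tell these apart from short regimes. Wherever their rate is attainable, our Theorem 1 delivers it for their entire class of priors.

Several earlier studies are close to ours. For independent Gaussian sequences, Gao et al. (2020) establish the minimax risks $\log\log T$ for one break and $K\log(eT/K)$ for more. They also show that lighter-than-polynomial but non-Gaussian tails can raise the power of the logarithm. Liu et al. (2017) obtain nearly matching posterior rates, without the iterated logarithm. Konrad et al. (2026) give a logarithmic contraction rate for a panel model with step indicators. Lian (2010) removes the logarithm pointwise, assuming Gaussian errors of known variance and a prior that excludes short regimes.

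Han and Wellner (2019) show that least squares over step functions suffers a polynomial loss under independent heavy-tailed errors. Lavielle and Moulines (2000), Cho and Kirch (2022) and Verzelen et al. (2023) study break dating, the first two under dependence. To our knowledge, the minimax rate for the paths under polynomial mixing was not known, even for $n=1$.

Section 2 analyzes the Gaussian posterior and gives the lower bounds. Section 3 constructs the minimax quasi-posterior, and Section 4 concludes. All proofs are in the Appendix.

## 2. Contraction in Bayesian Panel Break Models

Throughout, $\|\cdot\|$ is the Euclidean norm and intervals are sets of consecutive integers in $[1,T]$. Unless stated otherwise, constants $C,c$ and those implicit in $\lesssim$ and $\asymp$ depend only on the number of regressors $r$ and on $M,a,p,\zeta$ below. They do not depend on $n$, $T$, $K$, $h$ or the true parameter.

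### 2.1. Setup and notation

The data $\mathbf Z=\{(y_{it},X_{it})\}$ follow

$$y_{it}=X_{it}'\beta_t^*+\varepsilon_{it},\qquad EX_{it}\varepsilon_{it}=0,\qquad E\varepsilon_{it}^2=\sigma_t^{*2},$$

with $X_{it}\in\mathbb R^r$. Fix $M\ge2$, and put $d=r+1$ and $\mathcal B=[-M,M]^r\times[1/M,M]$.

Let $0\le K<T$. A parameter $\theta=(\tau,u)$ consists of integer dates $0=\tau_0<\tau_1<\dots<\tau_{K+1}=T$ and levels $u_1,\dots,u_{K+1}\in\mathcal B$. Its path is $\theta_t=(\beta_t,\sigma_t)=u_k$ on the regime $I_k=(\tau_{k-1},\tau_k]$. Adjacent levels may coincide, so $K$ is only an upper bound on the number of breaks. Let $\Theta_h$ be the set of parameters whose regimes all last at least $h$ periods. Stars denote true values, and the loss is

$$L(\theta)=n\sum_{t=1}^T\|\theta_t-\theta_t^*\|^2 .$$

Thus $L/(nT)$ is the average squared error. The posterior $\Pi(\cdot\mid\mathbf Z)$ is proportional to $e^{\ell(\theta)}d\Pi(\theta)$, where

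$$\ell(\theta)=-n\sum_t\log\sigma_t-\sum_{i,t}\frac{(y_{it}-X_{it}'\beta_t)^2}{2\sigma_t^2}.$$

### 2.2. Theoretical results

**Assumption 1.** *For some integer $h\ge1$, $\Pi(\Theta_h)=1$ and $\theta^*\in\Theta_{2h-1}$.*

The choice $h=1$ leaves durations unrestricted, which is the setting of STZ. Larger $h$ corresponds to trimming as in Bai and Perron (1998).

Let $\alpha(j)$ be the strong mixing coefficients of the sequence $\{(X_{it},\varepsilon_{it})_{i\le n}\}_t$. Define the score

$$\xi_t=n^{-1/2}\sum_{i=1}^n\big(X_{it}'\varepsilon_{it},\ \varepsilon_{it}^2-\sigma_t^{*2}\big)'.$$

**Assumption 2.** *For some $p>2$ and $a>p/(p-2)$, $E\|\xi_t\|^p\le M$ for all $t$ and $\alpha(j)\le Mj^{-a}$ for all $j\ge1$.*

STZ use the same moment condition but need $a\ge p(p+2)/(p-2)$. With four moments, they require $a\ge12$ and we require $a>2$.

**Assumption 3.** *On an event $\mathcal E$ of probability at least $1-\gamma$, every $\theta$ in the support of $\Pi$ satisfies*

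$$\frac nM\sum_t\|\beta_t-\beta^*_t\|^2\le\sum_{i,t}\{X_{it}'(\beta_t-\beta_t^*)\}^2\le Mn\sum_t\|\beta_t-\beta^*_t\|^2 .$$

This is the identification condition of STZ. The last assumption defines regular priors.

**Assumption 4.** *With respect to counting measure on dates and Lebesgue measure on levels, $\Pi$ has a density on $\Theta_h$ proportional to $f(\theta)\prod_k|I_k|^\zeta$, where $\zeta\in\mathbb R$ and $M^{-(K+1)}\le f\le M^{K+1}$.*

Uniform dates correspond to $\zeta=0$. Given $K$, the Poisson–Gamma duration prior of STZ qualifies, with $\zeta$ equal to its Gamma shape parameter minus one. So do normal–inverse-gamma levels truncated to $\mathcal B$. Priors with atoms, such as variable selection priors, fall under part (ii) of our main result.

**Theorem 1.** *Let Assumptions 1–3 hold. Put $\Lambda=\log(eU/h)$ and*

$$R=(K+1)\Big[\Lambda+\min\Big\{mH^2,\ \sqrt n\,mH,\ \frac{\Lambda^2m^2H^2}{h}\Big\}\Big].$$

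*For each $\delta\in(0,1)$, with probability at least $1-\delta-\gamma$, the following hold for all $x\ge0$.*

*(i) Under Assumption 4,*
$$\Pi\big(L>C(R/\delta+x)\mid\mathbf Z\big)\le e^{-x}.$$

*(ii) For any prior,*
$$\Pi\big(L>C(R/\delta-\log\Pi(L\le1)+x)\mid\mathbf Z\big)\le e^{-x}.$$

*If $K=h=1$, then $R$ can be replaced by $\log\log(16T)$ in (ii), and also in (i) when $\zeta=(r-1)/2$.*

When $h$ is a fixed fraction of $U$, $R$ is of order $K+1$, with no condition on break sizes. This cannot be improved, since $K+1$ levels must be estimated even if the dates are known. When $h\ge m^2H^2\log(eU)$, we have $R\asymp(K+1)\log(eU/h)$. When $h=1$,

$$R\asymp(K+1)\,mH\min\{H,\sqrt n\}.$$

No logarithm of $n$ appears in part (i). For bounded $T$ the rate is therefore $1/n$, rather than $(\log n)/n$. The prior condition of STZ gives $-\log\Pi(L\le1)=O(\log(nT))$, so part (ii) covers all of their priors.

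Trimming is unnecessary when the breaks are large enough. Define

$$\Delta_k^2=n\|u^*_{k+1}-u^*_k\|^2,\qquad \mu_k=\min\{|I_k^*|,|I^*_{k+1}|\},\qquad \Gamma=\min_{1\le k\le K}\mu_k\Delta_k^2 .$$

**Theorem 2.** *Let Assumptions 1–4 hold with $h=1$ and $K\ge1$. If $\Gamma\ge CR/\delta$, then with probability at least $1-\delta-\gamma$, for all $x\ge0$,*

$$\Pi\Big(L+\sum_{k=1}^K\Delta_k^2|\tau_k-\tau_k^*|>C\Big(\frac{K+1}{\delta}+x\Big)\ \Big|\ \mathbf Z\Big)\le e^{-x}+e^{-\Gamma/C}.$$

Write $mH^2=U^\kappa$, where $\kappa=(p+2a)/\{p(a+1)\}<1$. In the classical case of $K$ fixed nonzero breaks at fixed sample fractions, $\Gamma$ is of order $nT$. Hence $\Gamma/R\to\infty$ whenever $nT\to\infty$, and the rate is $1/(nT)$. Because dates are integers, Theorem 2 also gives exact recovery.

**Corollary 1.** *Let Assumptions 1–4 hold with $h=1$, $K$ fixed and $\gamma\to0$, and let the true regimes have lengths proportional to $T$. If $\min_k\Delta_k^2\to\infty$, then $\Pi(\tau=\tau^*\mid\mathbf Z)\to1$ in probability.*

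Corollary 2 of STZ requires $\Delta_k^2$ to be at least of order $\log(nT)$.

### 2.3. Lower bounds

Define

$$R_*=(K+1)\,m\min\{H^2,n\}.$$

Let $\mathcal P$ be the set of data distributions with $X_{it}=1$ that satisfy Assumptions 1 and 2 with $h=1$. Assumption 3 then holds with $\gamma=0$.

**Theorem 3.** *Let $2\le K<T$, and let $M$ exceed a constant depending only on $p$.*

*(i) Every possibly randomized estimator $\hat\theta$ of the path satisfies*
$$\sup_{P\in\mathcal P}P\big(L(\hat\theta)\ge R_*/256\big)\ge1/16.$$

*(ii) Under Assumption 4 with $h=1$, there is $c_K>0$, independent of $n$ and $T$, such that*
$$\sup_{P\in\mathcal P}E_P\,\Pi\big(L\ge c_K\,mH\min\{H,\sqrt n\}\mid\mathbf Z\big)\ge1/16.$$

The proof of (i) also applies to any bounded nonrandom regressors that include an intercept. The bound of Theorem 1(i) with $h=1$ is thus sharp for every $K\ge2$ when $n\ge H^2$, and for every $n$ when $K\ge2$ is fixed. For fixed $K\ge2$, the Gaussian posterior is minimax exactly when $n\gtrsim H^2$.

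**Corollary 2.** *Fix $K\ge2$, let $nT\to\infty$, and suppose $-\log\Pi(L\le1)=O(\log(nT))$ uniformly in $\theta^*$. The posterior contracts at rate $\log(nT)/(nT)$ uniformly over $\mathcal P$ if and only if $T^\kappa=O(\log(nT))$.*

For example, STZ allow $p=4$ and $a=12$. With $n=T$ and $K=2$, the best possible uniform rate is $T^{7/13}/(nT)$. In this comparison we read their Assumption 1 as they describe it in words: a compact parameter set containing a neighborhood of the truth. Its displayed form conflicts with their lower bound on $\sigma_t$ once $T$ is large and one-period regimes are allowed.

## 3. A Minimax Quasi-Posterior

When $n\ll H^2$, a burst of volatility can draw the Gaussian posterior's break dates away from real breaks. To prevent this, we use a quasi-posterior (Chernozhukov and Hong 2003) that combines multiscale fitting (Frick et al. 2014) with the median of means (Nemirovsky and Yudin 1983). Minsker and Yao (2022) study a different median-of-means posterior, and Lovas and Tukora (2026) study the median of means under mixing.

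For each dyadic interval $I=(i2^j,(i+1)2^j]\subset[1,T]$, let $G_I$ be the largest power of two not exceeding $j+1$. Split $I$ into $G_I$ equal blocks. On each block $B$, compute the pooled least squares slope and the root mean squared residual, and clip each coordinate to obtain $\hat u_B\in\mathcal B$. Let $\tilde u_I$ be the coordinatewise lower median of the $\hat u_B$. Define

$$Q(\theta)=\max_{\mathcal F}\sum_{I\in\mathcal F}n|I|\,\|\tilde u_I-\theta_I\|^2,\qquad d\tilde\Pi(\theta\mid\mathbf Z)\propto e^{-Q(\theta)}d\Pi(\theta).$$

Here $\mathcal F$ ranges over families of at most $2K+1$ disjoint dyadic intervals, each inside a regime of $\theta$, and $\theta_I$ is the level of that regime. The construction does not use $a$ or $p$.

**Theorem 4.** *Let Assumptions 1, 2 and 4 hold with $h=1$. Suppose that, with probability at least $1-\gamma$, the eigenvalues of $n^{-1}\sum_iX_{it}X_{it}'$ lie in $[1/M,M]$ for all $t$. Then with probability at least $1-\delta-\gamma$, for all $x\ge0$,*

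$$\tilde\Pi\big(L>C(R_*/\delta+x)\mid\mathbf Z\big)\le e^{-x}.$$

For $K\ge1$, the eigenvalue condition is Assumption 3 imposed simultaneously for all possible $\theta^*$. Theorems 3 and 4 show that $R_*/(nT)$ is the minimax rate for all $n\ge1$ and $2\le K<T$.

## 4. Conclusion

Under weak moment and mixing conditions, the Gaussian posterior pays no logarithmic price when regimes are long or breaks are large. Without such restrictions, two breaks already make the optimal rate polynomially slower, and the size of the cross-section decides whether the Gaussian posterior attains it.

Our results take $r$ as fixed and an upper bound $K$ as given. We have not established sharpness for intermediate $h$, nor studied how to sample from the quasi-posterior.

## Appendix: Proofs

Put $s=p(a+1)/(a+p)$. Assumption 2 gives $a>1$ and $s>2$. By (1), $U=m^{a+1}$ and $U^{1/s}=mH$. For an interval $I$, write $S_I=\sum_{t\in I}\xi_t$ and $\bar S_I=\max_{J\subset I}\|S_J\|$, the maximum being over subintervals.

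### A.1. Partial sums

We use the Fuk–Nagaev inequality of Rio (2017, Theorem 6.2), specialized to polynomial rates. Let $z_t$ be centered real variables, not necessarily stationary, with bounded $p$th moments and $\alpha(j)\le Mj^{-a}$. Put $v_N=\sum_{t,t'\le N}|\mathrm{Cov}(z_t,z_{t'})|$. For all $\lambda>0$ and $q\ge1$,

$$P\Big(\max_{k\le N}\Big|\sum_{t\le k}z_t\Big|\ge4\lambda\Big)\le4\Big(1+\frac{\lambda^2}{qv_N}\Big)^{-q/2}+CNq^{s-1}\lambda^{-s},$$

with $C$ independent of $N,\lambda,q$. Davydov's covariance inequality bounds the covariance at lag $j$ by $C\alpha(j)^{1-2/p}$, so $v_N\lesssim N$.

Let $|I|\le7l$ and $W=\bar S_I^2/l$. Applying the inequality to each coordinate gives

$$P(W>x)\lesssim(C_1q/x)^{q/2}+q^{s-1}l^{1-s/2}x^{-s/2}.$$

Taking $q=2s$ yields

$$P(W>x)\lesssim x^{-s/2},\qquad EW\lesssim1.\tag{A1}$$

Integrating the tail yields, uniformly in $q\ge4$ and $x>0$,

$$E(W-x)_+\lesssim x(C_1q/x)^{q/2}+q^{s-1}l^{1-s/2}x^{1-s/2}.\tag{A2}$$

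Hölder's and Jensen's inequalities give, for subsets $F$ of $[1,T]$,

$$E\max_{|F|\le(2K+1)m}\sum_{t\in F}\|\xi_t\|^2\le\{(2K+1)m\}^{1-2/p}(MT)^{2/p}\lesssim(K+1)mH^2.\tag{A3}$$

Let $P^+$ be the interval $P$ extended by $|P|$ periods on each side, and set $W(P)=\bar S_{P^+}^2/|P|$. Let $\Xi(v)$ be the maximum of $\sum_PW(P)$ over families of at most $2K+1$ disjoint intervals of length at least $v$.

**Lemma 1.** *For $v>0$ and $q\ge4$,*
$$E\,\Xi(v)\lesssim(K+1)\{q(U/v)^{2/q}+q^2m^2H^2/v\}.$$
*The same holds with $\|\xi_t\|-E\|\xi_t\|$ in place of $\xi_t$.*

*Proof.* Given $P$, take the power of two $l$ with $l\le|P|<2l$, and the cell $(il,(i+1)l]$ containing the first point of $P$. Disjoint intervals receive different pairs $(l,i)$. Also $P^+\subset((i-2)l,(i+5)l]$. Hence $W(P)\le W_{l,i}$, where $W_{l,i}$ is $\bar S^2/l$ for the latter interval. For any $x>0$,

$$\Xi(v)\le(2K+1)x+\sum_{l>v/2}\sum_i(W_{l,i}-x)_+ .$$

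There are at most $2T/l$ cells of size $l$. Summing (A2) over dyadic $l$ gives

$$E\,\Xi(v)\lesssim(K+1)\,x\,\big\{1+(U/v)(C_1q/x)^{q/2}+Uq^{s-1}(vx)^{-s/2}\big\}.$$

Choose $x=C_1q(U/v)^{2/q}+q^2m^2H^2/v$. Only centering, moments and mixing were used, so the last claim follows too. ∎

Taking $q=2(a+1)$, we obtain

$$E\,\Xi(v)\lesssim(K+1)(m+m^2H^2/v)\qquad(v\ge1).\tag{A4}$$

### A.2. The likelihood

Direct expansion gives $\ell(\theta)-\ell(\theta^*)=-D(\theta)+N(\theta)$, where

$$D=n\sum_t\Big(\log\frac{\sigma_t}{\sigma_t^*}+\frac{\sigma_t^{*2}}{2\sigma_t^2}-\frac12\Big)+\sum_{i,t}\frac{\{X_{it}'(\beta_t-\beta_t^*)\}^2}{2\sigma_t^2},$$

$$N=\sqrt n\sum_t\Big(\frac{(\beta_t-\beta_t^*)'}{\sigma_t^2},\ \frac1{2\sigma_t^{*2}}-\frac1{2\sigma_t^2}\Big)\xi_t .$$

The bracket in the first sum of $D$ is of exact order $(\sigma_t-\sigma^*_t)^2$ on $[1/M,M]^2$. On $\mathcal E$ we therefore have $2\eta L\le D\le C_0L$ on the support of $\Pi$, for constants $\eta,C_0>0$.

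Call the nonempty sets $I_j\cap I_k^*$ *pieces*. There are at most $2K+1$ of them. On a piece $P$, let $e_P=\sqrt n\|\theta_t-\theta_t^*\|$. Then

$$L=\sum_P|P|e_P^2,\qquad |N|\le C_2\sum_Pe_P\|S_P\|,\qquad e_P\lesssim\sqrt n .$$

Define $\Omega(\Theta')=\sup_{\theta\in\Theta'}(|N|-\eta L)$ and

$$\Theta^0=\{\theta\in\Theta_1:|\tau_k-\tau_k^*|\le\mu_k/4\text{ for all }k\}.$$

**Lemma 2.** *We have $E\Omega(\Theta_h)\lesssim R$ and $E\Omega(\Theta^0)\lesssim K+1$. If $K=1$, then $E\Omega(\Theta_1)\lesssim\log\log(16T)$.*

*Proof.* Each piece satisfies

$$C_2e_P\|S_P\|-\eta|P|e_P^2\lesssim\min\{\|S_P\|^2/|P|,\ \sqrt n\|S_P\|\}.\tag{A5}$$

Steps 1, 2 and 4 give the three terms of the minimum in $R$.

*Step 1.* Pieces of length at least $m$ contribute at most $C\,\Xi(m)$. For shorter pieces, use $\|S_P\|^2/|P|\le\sum_{t\in P}\|\xi_t\|^2$. By (A3) and (A4), $E\Omega(\Theta_1)\lesssim(K+1)mH^2$.

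*Step 2.* Let $v=\lceil mH\rceil\le T$. Pieces of length at least $v$ contribute at most $C\,\Xi(v)$. Partition $[1,T]$ into blocks with lengths in $[v,2v]$. The shorter pieces are disjoint and meet at most $2(2K+1)$ blocks. For each block $B$,

$$\sum_{t\in B}\|\xi_t\|\le Cv+\frac1{|B|}\Big\{\sum_{t\in B}(\|\xi_t\|-E\|\xi_t\|)\Big\}^2 .$$

Use the second bound in (A5), and apply (A4) to the centered norms. This gives $E\Omega(\Theta_1)\lesssim(K+1)\sqrt n\,mH$.

*Step 3.* Suppose some pieces are labeled *major*, in such a way that every other piece $P$ is adjacent to a major piece $P'$ in the same regime of $\theta$, with $|P'|\ge|P|$. We claim that

$$|N|-\eta L\le\sum_{k=1}^KV_k+C\sum_{P'\text{ major}}W(P'),\tag{A6}$$

where

$$V_k=\max_J\big(2C_2\Delta_k\|S_J\|-\eta\Delta_k^2|J|/4\big)_+$$

and $J$ ranges over the intervals $(\tau_k^*-j,\tau_k^*]$ and $(\tau_k^*,\tau_k^*+j]$.

Indeed, $P$ and $P'$ meet at some $\tau^*_k$, so $|e_P-\Delta_k|\le e_{P'}$. Each $k$ arises at most once. There are two cases.

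- If $e_{P'}\le\Delta_k/2$, then $\Delta_k/2\le e_P\le2\Delta_k$, and the left side of (A5) is at most $V_k$.
- Otherwise $e_P\le3e_{P'}$, so $e_P\|S_P\|\le3e_{P'}\bar S_{P'^+}$. We charge this term to $P'$.

A major piece has at most two neighbors. Its total is therefore at most $7C_2e_{P'}\bar S_{P'^+}-\eta|P'|e_{P'}^2\lesssim W(P')$. This proves (A6).

Next we show $EV_k\lesssim1$. This is trivial if $\Delta_k=0$. Otherwise, for dyadic $l$, put $z_l=l\Delta_k^2$ and $W_l=\bar S^2_{(\tau_k^*-2l,\tau_k^*+2l]}/l$. Then

$$V_k\le\sum_l\big(C\sqrt{z_lW_l}-cz_l\big)_+ .$$

By (A1), a term with $z_l\le1$ has mean $\lesssim\sqrt{z_l}$. A term with $z_l>1$ is at most $C'W_l\mathbf 1\{W_l>c'z_l\}$ and has mean $\lesssim z_l^{1-s/2}$. Both series are geometric.

*Step 4.* On $\Theta_h$, label a piece major if its length is at least $h/2$. A shorter piece $P$ is neither a whole true regime nor a whole regime of $\theta$. It thus lies at one end of a regime of $\theta$ and has a neighbor $P'$ there. Either $P'$ is a whole true regime or $P\cup P'$ is a whole regime of $\theta$. In both cases $|P'|\ge h/2$. Now (A6) and Lemma 1, with $v=h/2$ and $q=4\Lambda$, give

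$$E\Omega(\Theta_h)\lesssim(K+1)(\Lambda+\Lambda^2m^2H^2/h).$$

*Step 5.* On $\Theta^0$, label the pieces $I_k\cap I_k^*$ major. They have length at least $|I_k^*|/2$. Every other piece lies between some $\tau_k$ and $\tau_k^*$ and has length at most $\mu_k/4$, so (A6) applies. Since $W(I_k\cap I_k^*)\le2W(I_k^*)$, (A1) gives $E\Omega(\Theta^0)\lesssim K+1$.

*Step 6.* Let $K=1$. As in Gao et al. (2020), we use that each piece has a nonrandom endpoint $t_0\in\{0,\tau_1^*,T\}$. By (A5), it suffices to bound $E\max_{0\le j\le\log_2T}W_j$ for each $t_0$, where

$$W_j=2^{-j}\bar S^2_{(t_0-2^{j+1},\,t_0+2^{j+1}]}.$$

Apply (A2) with $q_j=4\log(j+3)$ and $x=1+eC_1\max_jq_j$. This gives

$$E\max_jW_j\lesssim x+\sum_j\big\{x(j+3)^{-2}+q_j^{s-1}2^{j(1-s/2)}\big\}\lesssim\log\log(16T).\qquad∎$$

### A.3. The prior

Let $A(\tau)=\min_uL(\tau,u)$, and let $\rho_k$ be the distance from $\tau_k^*$ to $\{\tau_1,\dots,\tau_K\}$.

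**Lemma 3.** *We have $A(\tau)\ge\frac14\sum_k\Delta_k^2\min\{\rho_k,\mu_k\}$. Outside $\Theta^0$, $A(\tau)\ge\Gamma/16$. On $\Theta^0$,*

$$\tfrac14\sum_k\Delta_k^2|\tau_k-\tau_k^*|\le A(\tau)\le\sum_k\Delta_k^2|\tau_k-\tau_k^*|.$$

*The upper bound also holds if $0\le\tau_k-\tau_k^*<\mu_k$ for all $k$.*

*Proof.* Let $j=\min\{\rho_k,\mu_k\}$. The fitted path is constant on the window $(\tau_k^*-j,\tau_k^*+j]$, so its loss there is at least $j\Delta_k^2/2$. Each period lies in at most two such windows. This proves the first bound.

The neighborhoods of radius $\mu_k/4$ around the $\tau^*_k$ are disjoint. If each contains a fitted date, the $k$th must contain $\tau_k$, and then $\theta\in\Theta^0$ and $\rho_k=|\tau_k-\tau_k^*|$. This gives the other two lower bounds. For the upper bounds, take $u=u^*$. ∎

For fixed constants $b,b'>0$, define

$$\mathcal H(\Pi)=\log\frac{\int e^{-bL}d\Pi}{\int e^{-b'L}d\Pi}.$$

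**Lemma 4.** *Let Assumptions 1 and 4 hold.*

*(a) $\mathcal H(\Pi)\lesssim(K+1)\Lambda$. If $h=1$, this remains true when the denominator is restricted to $\tau=\tau^*$.*

*(b) If $h=1$, then $\mathcal H(\Pi(\cdot\mid\Theta^0))\lesssim K+1$.*

*(c) If $K=h=1$ and $\zeta=(r-1)/2$, then $\mathcal H(\Pi)\lesssim\log\log(16T)$.*

*Proof.* Write $L=A(\tau)+n\sum_k|I_k|\|u_k-\bar u_k\|^2$, where $\bar u_k\in\mathcal B$ is the average of $\theta_t^*$ over $I_k$. Uniformly in $\bar u\in\mathcal B$ and $z\ge1$,

$$\int_{\mathcal B}e^{-bz\|u-\bar u\|^2}du\asymp z^{-d/2}.$$

Integrating out the levels therefore cancels the powers of $n$:

$$\mathcal H\le C(K+1)+\log\frac{\sum_\tau w(\tau)e^{-bA(\tau)}}{\sum_\tau w(\tau)e^{-b'A(\tau)}},\qquad w(\tau)=\prod_k|I_k|^{\zeta-d/2}.$$

Put $\nu_k(j)=\min\{j,1+\Delta_k^{-2}\}$. For fixed $c>0$ and integers $j\ge1$,

$$\sum_{i=0}^{j-1}e^{-ci\Delta_k^2}\asymp\nu_k(j),\qquad je^{-cj\Delta_k^2}\lesssim\nu_k(j).\tag{A7}$$

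(a) By the arithmetic–geometric mean inequality, $h^{K+1}\le\prod_k|I_k|\le U^{K+1}$. We may thus drop $w$ at a cost of $C(K+1)\Lambda$.

In the denominator, keep only the dates $\tau_k=\tau_k^*+j_k$ with $0\le j_k<h$. They are admissible because $\theta^*\in\Theta_{2h-1}$. By Lemma 3 and (A7), they contribute at least $c^K\prod_k\nu_k(h)$.

In the numerator, classify $\tau$ by the set $F=\{k:\rho_k<h\}$, and put $v=K-|F|$. True dates are at least $2h-1$ apart, so distinct $k\in F$ have distinct nearest fitted dates. The other $v$ dates can be chosen in at most $T^v/v!$ ways. By Lemma 3 and (A7), the numerator is at most

$$\sum_F\frac{T^v}{v!}\prod_{k\in F}C\nu_k(h)\prod_{k\notin F}e^{-bh\Delta_k^2/4}\le C^K\prod_k\nu_k(h)\sum_F\frac{(T/h)^v}{v!}.$$

Finally, $(T/h)^v/v!\le(U/h)^Ke^{K+1}$, and there are $2^K$ sets $F$.

(b) On $\Theta^0$, $|I_k|/|I_k^*|\in[1/2,3/2]$, so dropping $w$ costs $C(K+1)$. By Lemma 3 and (A7), both sums are then within a factor $C^K$ of $\prod_k\nu_k(\mu_k)$.

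(c) Here $w$ can be rescaled to $1/\tau_1+1/(T-\tau_1)$. These weights sum to at most $2\log(eT)$ and are of order $1/\mu_1$ on $\Theta^0$. By Lemma 3 and (A7), the denominator is at least $c\,\nu_1(\mu_1)/\mu_1$. The numerator is at most

$$C\nu_1(\mu_1)/\mu_1+2\log(eT)e^{-b\mu_1\Delta_1^2/16}\lesssim\log(eT)\,\nu_1(\mu_1)/\mu_1.\qquad∎$$

### A.4. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let $\Omega=\Omega(\Theta_h)\ge0$. On $\mathcal E$,

$$-2C_0L-\Omega\le\ell(\theta)-\ell(\theta^*)\le-\eta L+\Omega .$$

With $b=\eta/2$ and $b'=2C_0$, it follows that

$$\Pi(L>y\mid\mathbf Z)\le\exp\{2\Omega+\mathcal H(\Pi)-\eta y/2\}\qquad(y\ge0).\tag{A8}$$

By Lemma 2 and Markov's inequality, $\Omega\le CR/\delta$ with probability at least $1-\delta$. Lemma 4(a) now gives (i). For any prior, $\mathcal H(\Pi)\le2C_0-\log\Pi(L\le1)$, which gives (ii). For $K=h=1$, use the last claim of Lemma 2 and Lemma 4(c). ∎

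*Proof of Theorem 2.* Apply Theorem 1(i) with $\delta/2$ and with $x$ a small multiple of $\Gamma$. By Lemma 3, the posterior mass outside $\Theta^0$ is at most $e^{-\Gamma/C}$.

Conditionally on $\Theta^0$, (A8) holds with $\Omega(\Theta^0)$ and $\mathcal H(\Pi(\cdot\mid\Theta^0))$. By Lemmas 2 and 4(b), both are at most $C(K+1)/\delta$ with probability at least $1-\delta/2$. Finally, $\sum_k\Delta_k^2|\tau_k-\tau_k^*|\le4L$ on $\Theta^0$. ∎

### A.5. Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3(i).* Put

$$J=\lfloor K/2\rfloor,\quad m_0=\lfloor m\rfloor,\quad N_0=\lfloor T/(Jm_0)\rfloor,\quad q=1/N_0,\quad b=\min\{1,H/\sqrt n\}.$$

Since $T/J>2U$, we have $N_0\ge\max\{2,m^a\}$, and so $q\le m^{-a}=H^{-p}$.

Form $J$ groups, each of $N_0$ consecutive blocks of length $m_0$. Give each block $B$ an independent Bernoulli$(q)$ variable $\chi_B$. For $t\in B$, set

$$\varepsilon_{it}=b(\chi_B-q)+v_{it},$$

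where the $v_{it}$ are independent $N(0,1-b^2q(1-q))$. In leftover periods, use independent standard normal errors. Then $\sigma_t^*=1$.

We check Assumption 2. For $t\in B$, the two coordinates of $\xi_t$ are

$$n^{-1/2}\sum_iv_{it}+\sqrt n\,b(\chi_B-q),$$

$$n^{-1/2}\sum_i\{v_{it}^2-Ev_{it}^2+2b(\chi_B-q)v_{it}\}+\sqrt n\,b^2(1-2q)(\chi_B-q).$$

Their $p$th moments are bounded because $(\sqrt n\,b)^pE|\chi_B-q|^p\le H^pq\le1$. At lags $j\ge m_0$, past and future are independent. At smaller lags, they are conditionally independent given at most one $\chi_B$. Hence $\alpha(j)\le q(1-q)\le j^{-a}$.

Now choose one block in each group, uniformly and independently of everything else. Let $\beta_t^*=b$ on the chosen blocks and $0$ elsewhere. This path has at most $2J\le K$ breaks. The data depend on the choices only through

$$z_B=\chi_B+\mathbf 1\{B\text{ is chosen}\}.$$

In a given group, with probability $(1-q)\{1-(1-q)^{N_0-1}\}\ge1/4$, all $z_B$ lie in $\{0,1\}$ and at least two equal one. Given such a $z$, the chosen block is uniform among the blocks with $z_B=1$. Any guess of it is therefore wrong with probability at least $1/8$. Consequently, with probability at least $1/16$, at least $J/16$ groups are guessed wrongly.

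Given $\hat\theta$, guess in each group the candidate path nearest to $\hat\beta$. Two candidates are at squared distance $2m_0b^2$, so each wrong guess adds at least $nm_0b^2/2$ to $L$. Since $J\ge(K+1)/4$ and $m_0\ge m/2$, we get $L\ge R_*/256$ with probability at least $1/16$. This holds on average over the choices, hence for some fixed choice. ∎

*Proof of Theorem 3(ii).* Constants may now depend on $K$. Fix a small $\epsilon>0$. If $n\ge\epsilon H^2$, apply (i) to a posterior draw. Suppose then that $n<\epsilon H^2$, and put $\Psi=\sqrt n\,Hm_0$.

Use $N_0=\lfloor T/m_0\rfloor$ blocks of length $m_0$, with $q=1/N_0\le H^{-p}/2$. For $t\in B$, let $\varepsilon_{it}$ be an independent random sign times

$$\{1+Hn^{-1/2}(\chi_B-q)\}^{1/2}.$$

In leftover periods, use random signs alone. The second coordinate of $\xi_t$ is $H(\chi_B-q)$, and the first has $p$th moment at most $C\{1+q(1+H)^{p/2}\}$. Assumption 2 thus holds as before.

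Let $\beta^*$ alternate between $0$ and $\{\epsilon\Psi/(nT)\}^{1/2}\le1$ on $K+1$ regimes of length at least $\lfloor U\rfloor$. Then $\Gamma\ge\epsilon\Psi/\{2(K+1)\}$.

With probability at least $1-e^{-1}$, some $\chi_B$ equals one. Let $\theta'$ have $\beta=0$ throughout, with $\sigma=2$ on the first such block and $\sigma=1$ elsewhere. Then:

- $D(\theta')\lesssim\epsilon\Psi+nm_0\lesssim\sqrt\epsilon\,\Psi$.
- The variance part of $N(\theta')$ equals $\frac38(1-q)\Psi\ge3\Psi/16$.
- The slope part of $N(\theta')$ has second moment at most $\epsilon\Psi$, by conditioning on the $\chi_B$.

For small $\epsilon$, Chebyshev's inequality gives $\ell(\theta')-\ell(\theta^*)\ge\Psi/8$ with probability at least $1/2$.

Here $n\le T$ and $y_{it}^2\lesssim T$, so the gradient of $\ell$ in the levels is $O(T^3)$. The parameters with the dates of $\theta'$ and levels within $T^{-3}$ of its levels have prior mass at least $T^{-C}$. On the event above, therefore,

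$$\Pi(\Theta^0\mid\mathbf Z)\le\exp\{\Omega(\Theta^0)-\Psi/8+C\log T\}.$$

By Lemma 2, $\Omega(\Theta^0)\le C$ with probability at least $3/4$. Also $\Psi\ge U^{1/s}/2$, and $H^2>1/\epsilon$ forces $U$ to be large. For small $\epsilon$, we conclude that $\Pi(\Theta^0\mid\mathbf Z)\le1/2$ with probability at least $1/4$. Outside $\Theta^0$, Lemma 3 gives $L\ge\Gamma/16\ge c_K\sqrt n\,mH$. ∎

*Proof of Corollary 2.* Sufficiency follows from Theorem 1(ii). For necessity, Theorem 3(i) applied to a posterior draw requires $m\min\{H^2,n\}=O(\log(nT))$. Where $n\ge H^2$, this is the stated condition. Where $n<H^2$, it gives $m=O(\log T)$, so both $T$ and $n$ are bounded, which is excluded by $nT\to\infty$. ∎

### A.6. Proof of Theorem 4

We first bound $Q(\theta^*)$ on the eigenvalue event.

*Block estimates.* Let $B$ lie in a true regime with level $u^*=(\beta^*,\sigma^*)$, and put $z=\|S_B\|/(\sqrt n|B|)$. The least squares slope is within $Mz$ of $\beta^*$. The mean squared residual is within $z+Mz^2$ of $\sigma^{*2}$. After clipping,

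$$n|B|\,\|\hat u_B-u^*\|^2\lesssim\min\{n|B|,\ \|S_B\|^2/|B|\}.\tag{A9}$$

For a dyadic $I$ in that regime, let $Y_I=n|I|\|\tilde u_I-u^*\|^2$. In each coordinate, at least half the blocks have an error as large as that of the median. Thus $\|\tilde u_I-u^*\|^2\le(2/G_I)\sum_B\|\hat u_B-u^*\|^2$, and

$$Y_I\lesssim F_I:=\min\Big\{n|I|,\ \sum_{t\in I}\|\xi_t\|^2\Big\}.$$

Call $I$ *bad* if at least half of its blocks satisfy

$$\|S_B\|^2/|B|>|I|^{1/(a+1)}/G_I.\tag{A10}$$

If $I$ is not bad, applying (A9) to a strict majority of its blocks gives $Y_I\lesssim|I|^{1/(a+1)}$.

*Bad intervals are rare.* We claim that $P(I\text{ is bad})\lesssim|I|^{-a}$. Fix a power of two $g>a(a+1)$. If $G_I<4g$, then $|I|$ is bounded and the claim is trivial.

Otherwise, split $I$ into $4g$ equal stretches, each a union of blocks. By (A1) and Markov's inequality, a given stretch contains a block satisfying (A10) with probability at most $CG_I^2|I|^{-1/(a+1)}$. If $I$ is bad, at least $2g$ stretches contain such a block, and $g$ of these are pairwise nonadjacent. A union bound and repeated use of the definition of $\alpha$ give

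$$P(I\text{ is bad})\le2^{4g}\Big\{\big(CG_I^2|I|^{-1/(a+1)}\big)^g+g\,\alpha\big(|I|/(4g)\big)\Big\}\lesssim|I|^{-a},$$

since $G_I\le1+\log_2|I|$.

*Summing over a family.* Take any family $\mathcal F$ admissible for $\theta^*$, and split its intervals into three kinds.

- Those with $|I|\le m$ have total length at most $(2K+1)m$. By (A3) and $F_I\le n|I|$, the maximum of their contribution over $\mathcal F$ has mean $\lesssim R_*$.
- Longer intervals that are not bad contribute at most $C\sum_{I\in\mathcal F}|I|^{1/(a+1)}\lesssim(K+1)m\le R_*$, by concavity.
- The rest contribute at most $C\sum F_I\mathbf 1\{I\text{ is bad}\}$, summed over all dyadic $I$ with $|I|>m$.

By Hölder's inequality, the last sum has mean at most a constant times

$$\sum_{l=2^j>m}T\min\{nl^{-a},\,l^{-a(1-2/p)}\}\lesssim Tm^{-a}\min\{n,H^2\}=R_* .$$

Hence $Q(\theta^*)\le CR_*/\delta$ with probability at least $1-\delta-\gamma$.

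*From $Q$ to $L$.* Every piece contains a dyadic interval of at least a quarter of its length. These intervals form a family admissible for both $\theta$ and $\theta^*$, so

$$L(\theta)\le8Q(\theta)+8Q(\theta^*).$$

If $\tau=\tau^*$, we also have $Q(\theta)\le2L(\theta)+2Q(\theta^*)$. Therefore

$$\tilde\Pi(L>y\mid\mathbf Z)\le e^{3Q(\theta^*)-y/16}\,\frac{\int e^{-L/16}d\Pi}{\int_{\tau=\tau^*}e^{-2L}d\Pi}.$$

By Lemma 4(a), the logarithm of the ratio is at most $C(K+1)\log(eU)\lesssim R_*$. ∎
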